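# A SHORT PROOF OF THE UNIFORM RATE FOR PENALIZED SMOOTHING OF SPARSE TABLES

Claude

*Autonomous unpublished manuscript*

Simonoff's (1983) uniform convergence rate for penalized likelihood estimates in a smooth, sparse, one-dimensional table is derived from a binomial tail bound and two summations of the likelihood equations. No matrix is inverted, and no preliminary consistency result is required. As in the original proof, the smoothness constraint is taken to include the two end cells. If it is imposed only on interior cells, the stated rate can fail, and a necessary and sufficient condition for that rate is given.

*Key words and phrases.* Sparse multinomial, roughness penalty, uniform convergence, maximum principle, boundary bias.

## 1. Introduction.

Suppose that $N$ observations fall into $K$ ordered cells, with $N$ comparable to $K$. A single count then says little about its cell probability, and accurate estimation requires borrowing from neighboring cells. Simonoff (1983) does this by penalizing the squared differences of adjacent log probabilities, with weight $\beta$. His main result, Theorem 2.2, concerns smooth probabilities of order $1/K$ and a suitable range of $\beta$. It states that the largest relative error is $O_p(r)$, where

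$$r=\beta^{-1/4}(\log K)^{1/2}+\beta K^{-2}. \tag{1.1}$$

This paper gives a short, self-contained proof of that theorem.

Three lines of earlier work are relevant: the analysis of penalized estimators through linear smoothers, maximum principles, and sums of residuals over intervals. Simonoff's estimator builds on Good and Gaskins (1971) and Leonard (1973), and his proof, the only earlier one known to us, belongs to the first line. Three lemmas estimate the entries, row sums and row sums of squares of the inverse of a tridiagonal matrix with variable coefficients. A fourth applies Bennett's inequality to the resulting weighted sums, and then handles the nonlinear remainder by splitting the cells into three groups, proving consistency, and improving consistency to a rate. Related estimates of the weights of smoothing splines appear in Silverman (1984) and Nychka (1995).

García Trillos and Murray (2020) obtain uniform bounds for regression with a quadratic difference penalty on a random geometric graph. They construct barrier functions and apply a maximum principle, which uses the monotonicity of the nonlinear term. We borrow the ideas of starting at the largest error and relying on monotonicity, but need no barriers.

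For total variation penalties, Mammen and van de Geer (1997), Davies and Kovac (2001) and Dümbgen and Kovac (2009) describe the estimator through partial sums of residuals. The last two papers also bound such sums over many intervals simultaneously. We use the same device for the quadratic penalty.

The combination gives a brief argument. With high probability, every interval of cells contains nearly its expected count. On that event, the likelihood equations prevent a large error from returning to zero as we move away from its peak. But the error must reach or cross zero, because the estimated and true probabilities both sum to one. Section 2 contains the whole proof. Section 3, which is not needed for it, examines the meaning of the smoothness constraint at the ends of the table.

## 2. Probability estimation.

**2.1 *The model.*** Let $\mathbf n$ be Multinomial$(N,\boldsymbol\pi)$, where $N\ge1$, $K\ge2$ and every $\pi_i$ is positive. For $\beta>0$, the maximum posterior estimator (MPE) $\hat{\mathbf p}$ maximizes

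$$L(\mathbf p)=\sum_{i=1}^K n_i\log p_i-\beta\sum_{i=1}^{K-1}\{\log(p_i/p_{i+1})\}^2$$

over positive probability vectors. Every vector $\mathbf x$ indexed by the cells is extended by $x_0=x_1$ and $x_{K+1}=x_K$, and we write

$$\Delta x_i=x_{i+1}-2x_i+x_{i-1},\qquad 1\le i\le K.$$

The first result and its proof are Simonoff's (see also Silverman, 1982), and are included for completeness.

**THEOREM 2.1.** *The MPE exists, is unique, and satisfies*

$$2\beta\,\Delta\log\hat p_i=N\hat p_i-n_i,\qquad 1\le i\le K. \tag{2.1}$$

PROOF. The function $F(\mathbf x)=\sum(n_ix_i-Ne^{x_i})-\beta\sum(x_{i+1}-x_i)^2$ is strictly concave on $\mathbb R^K$, and each of its terms is nonpositive. A lower bound on $F$ therefore bounds any $x_i$ with $n_i>0$, and also all adjacent differences. Hence $F$ has a unique maximizer, at which $2\beta\Delta x_i=Ne^{x_i}-n_i$. Adding these equations gives $\sum e^{x_i}=1$. Since $F(\log\mathbf p)=L(\mathbf p)-N$ for probability vectors, this maximizer is $\log\hat{\mathbf p}$. □

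**2.2 *Sparse asymptotics.***

**THEOREM 2.2** (Simonoff, 1983). *Let $N,K,\beta\to\infty$ in such a way that $\beta K^{-2}\to0$ and $K^{4/3}(\log K)^{2/3}/\beta\to0$. Suppose that $0<\gamma_1<N/K<\gamma_2$ and $(MK)^{-1}<\pi_i<M/K$ for all $i$, with $\gamma_1,\gamma_2$ and $M>1$ fixed, and that*

$$\max_{1\le i\le K}|\log(\pi_{i-1}\pi_{i+1}/\pi_i^2)|=O(K^{-2}). \tag{2.2}$$

*Then*

$$\max_i|\hat p_i/\pi_i-1|=O_p\big(\beta^{-1/4}(\log K)^{1/2}+\beta K^{-2}\big).$$

*In particular, the error is $O_p(K^{-2/5}(\log K)^{2/5})$ when $\beta$ is of order $K^{8/5}(\log K)^{2/5}$.*

In (2.2), $\pi_0=\pi_1$ and $\pi_{K+1}=\pi_K$. The original statement leaves these two symbols undefined. Its proof, however, uses the expression in (2.2) in all $K$ likelihood equations, and the first and last equations force these values. Section 3 shows that the theorem is false if $i=1,K$ are simply omitted.

An *interval* is a nonempty set $I$ of consecutive cells. Write $n(I)=\sum_{i\in I}n_i$, and similarly for other vectors. Put

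$$\mu_i=N\pi_i,\qquad a=\min_i\mu_i,\qquad h=(\beta/a)^{1/2},\qquad u_i=\log(\hat p_i/\pi_i).$$

The number $h$ plays the role of a bandwidth, measured in cells. In this notation (2.1) reads

$$2ah^2\Delta u_i=\mu_i(e^{u_i}-1)-y_i,\qquad\text{where } y_i=n_i-\mu_i+2\beta\,\Delta\log\pi_i. \tag{2.3}$$

The proof rests on two lemmas. Only the first involves probability.

**LEMMA 2.3.** *Suppose $\lambda=\{3\log K/(ah)\}^{1/2}\le1$. With probability at least $1-2/K$,*

$$|n(I)-\mu(I)|\le\lambda\{\mu(I)+ah\}\quad\text{for every interval } I. \tag{2.4}$$

PROOF. We use Chernoff's (1952) method. The count $n(I)$ is binomial with mean $\mu(I)$, so for $t=\pm\lambda$,

$$Ee^{t\{n(I)-\mu(I)\}}\le e^{\mu(I)(e^t-1-t)}\le e^{\lambda^2\mu(I)}.$$

By Markov's inequality, a given interval violates (2.4) with probability at most $2e^{-\lambda^2ah}=2K^{-3}$. There are at most $K^2$ intervals. □

**LEMMA 2.4.** *Let $0<\delta\le1/4$, let $1\le k\le m\le K$, and suppose that*

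$$|y(I)|\le\delta\{\mu(I)+ah\} \tag{2.5}$$

*for every interval $I\subset\{k,\dots,m-1\}$. Let $\mathbf v=\sigma\mathbf u$, where $\sigma=\pm1$. If $v_k\ge5\delta$ and $v_k\ge v_{k-1}$, then*

$$v_{k+j}\ge4\delta+\tfrac14\delta\,(j/h-1)^2,\qquad 0\le j\le m-k. \tag{2.6}$$

*The same is true with the order of the cells reversed.*

PROOF. We use induction on $j$, the case $j=0$ being immediate. By the induction hypothesis, $v_i\ge4\delta$ for $k\le i<k+j$. Since $4\delta\le1$, these cells satisfy

$$\sigma(e^{u_i}-1)\ge1-e^{-4\delta}\ge2\delta.$$

For $1\le t\le j$, multiply (2.3) by $\sigma$ and sum over $I=\{k,\dots,k+t-1\}$. The left side telescopes. Using $v_k\ge v_{k-1}$ and $\mu(I)\ge at$, we obtain

$$2ah^2(v_{k+t}-v_{k+t-1})\ge2\delta\mu(I)-\delta\{\mu(I)+ah\}\ge\delta a(t-h).$$

Summing over $t=1,\dots,j$ gives

$$v_{k+j}\ge5\delta+\frac{\delta(j^2-2jh)}{4h^2}=\tfrac{19}{4}\delta+\tfrac14\delta\,(j/h-1)^2,$$

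which implies (2.6). Reversing the cells does not change the form of (2.3). □

PROOF OF THEOREM 2.2. Separate the interior and end terms of (2.2) by writing

$$\kappa=\max_{1<i<K}|\Delta\log\pi_i|,\qquad b=|\log(\pi_2/\pi_1)|+|\log(\pi_{K-1}/\pi_K)|,$$

and set $\delta=\lambda+2h^2\kappa+2hb$. Since $\gamma_1/M<a<\gamma_2$ and both $\kappa$ and $b$ are $O(K^{-2})$, we have $\delta=O(r)\to0$. We may therefore assume $\delta\le1/4$.

On the event (2.4), every interval satisfies (2.5), because

$$|y(I)|\le\lambda\{\mu(I)+ah\}+2ah^2(\kappa|I|+b)\le\delta\{\mu(I)+ah\}.$$

Suppose that $\max_i|u_i|\ge5\delta$ on this event. Choose $\mathbf v=\pm\mathbf u$ and $k$ so that $v_k=\max_i|u_i|$. Lemma 2.4, applied from $k$ in both directions, shows that every $v_i$ is positive. Then either $\hat p_i>\pi_i$ for all $i$, or $\hat p_i<\pi_i$ for all $i$. Both contradict $\sum\hat p_i=\sum\pi_i=1$. Hence

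$$P\big\{\max_i|\log(\hat p_i/\pi_i)|<5\delta\big\}\ge1-2/K. \tag{2.7}$$

As $e^{5\delta}-1=O(r)$, the theorem follows. □

The argument gives somewhat more than was stated. Inequality (2.7) holds for any $N\ge1$, $K\ge3$, $\beta>0$ and positive $\boldsymbol\pi$ for which $\delta\le1/4$. In Theorem 2.2, the upper bound on $\pi_i$ was not used, and the lower growth condition on $\beta$ can be weakened to $(\log K)^2/\beta\to0$.

## 3. The end cells.

At $i=1$ and $i=K$, condition (2.2) says that $b=O(K^{-2})$, so the log probabilities are nearly flat at the ends. Boundary bias in the absence of such a condition is familiar; see Rice and Rosenblatt (1983) for splines, and Dong and Simonoff (1994) for kernel smoothing of sparse tables. The same two lemmas determine its size for the MPE. Write $D=\max_i|\hat p_i/\pi_i-1|$, and let $r$ be as in (1.1).

**THEOREM 3.1.** *Assume the hypotheses of Theorem 2.2, but require (2.2) only for $1<i<K$.*

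(a) *We have $b=O(K^{-1})$ and $D=O_p(r+\beta^{1/2}b)=o_p(1)$.*

(b) *For any nonrandom sequence $s\ge r$, $D=O_p(s)$ if and only if $\beta^{1/2}b=O(s)$.*

(c) *There are integers $d=o(K)$ such that $\max_{d<i\le K-d}|\hat p_i/\pi_i-1|=O_p(r)$.*

PROOF. (a) Let $g_j=\log(\pi_{j+1}/\pi_j)$ for $1\le j<K$. Any two of these numbers differ by at most $K\kappa=O(K^{-1})$, and their average is at most $2\log M/(K-1)$ in absolute value. Thus $b=O(K^{-1})$. It follows that $\delta=O(r+\beta^{1/2}b)\to0$, and (2.7) applies.

(b) Sufficiency follows from (a). Conversely, let $D=O_p(s)$. Since also $D=o_p(1)$, we have $\max_i|u_i|=O_p(s)$. Put $m=\lceil h\rceil$, which is eventually less than $K$. For $j\le m$, summing (2.1) over $I=\{1,\dots,j\}$ gives

$$2\beta(u_{j+1}-u_j+g_j)=\sum_{i\in I}\mu_i(e^{u_i}-1)-\{n(I)-\mu(I)\}.$$

By (2.4) and the bound $\mu(I)\le M\gamma_2m$, the right side is $O_p(hs)$ uniformly in $j\le m$. Sum over $j$ and divide by $2\beta$ to get

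$$u_{m+1}-u_1+\sum_{j=1}^m g_j=O_p(s).$$

Now $\sum_{j=1}^m g_j=mg_1+O(m^2\kappa)=mg_1+O(r)$. The nonrandom quantity $mg_1$ is therefore $O(s)$. The other end is treated in the same way, so $\beta^{1/2}b=O(s)$.

(c) Take $K$ large and work on the event (2.4), where $\max_i|u_i|<5\delta\le5/4$. Intervals avoiding the two end cells satisfy (2.5) with $\delta$ replaced by any number at least $\delta_0=\lambda+2h^2\kappa$. Note that $\delta_0=O(r)$.

Let $\ell=\lceil6h\rceil+1$, and suppose that $\ell<k\le K-\ell$ and $|u_k|\ge5\delta_0$. Choose the sign so that $v_k=|u_k|$, and use Lemma 2.4 with $v_k/5$ in place of $\delta$ and $j=\ell-1$. Apply it to the right from $k$ if $v_k\ge v_{k-1}$, and to the left from $k-1$ otherwise. The intervals involved avoid the end cells. Since $4+\frac14(6-1)^2>10$, we find a cell $i$ with $|i-k|\le\ell$ and $|u_i|\ge2|u_k|$.

If $t\ell<k\le K-t\ell$, this step can be taken $t$ times. Every such cell therefore has $|u_k|\le5\max(\delta_0,2^{-t}\delta)$. With $t=\lceil\log_2(K/h)\rceil$,

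$$2^{-t}\delta\le\delta_0+2h^2b/K=O(r).$$

Finally, $d=t\ell=O\{h\log(K/h)\}=o(K)$, because $h/K\to0$. □

As an example, take $\pi_i$ proportional to $e^{i/K}$. These are the cell probabilities of a density on $[0,1]$ with linear logarithm. They satisfy the required bounds with $M=e$, and have $\kappa=0$ and $b=2/K$. The ratios of $\beta^{1/2}/K$ to the two terms of $r$ are

$$\left\{\frac{\beta}{K^{4/3}(\log K)^{2/3}}\right\}^{3/4}\qquad\text{and}\qquad\frac{K}{\beta^{1/2}},$$

and both tend to infinity. By (b), $D$ is not $O_p(r)$ for any sequence $\beta$ allowed in Theorem 2.2. Thus a bounded second derivative of the log density is not by itself enough for that rate, contrary to the remark following the theorem in Simonoff (1983).

## 4. Conclusions.

The uniform rate for the MPE follows from a bound on interval counts and a short induction, which also yield the finite-sample inequality (2.7). Some condition at the end cells is unavoidable. Under interior smoothness and the remaining hypotheses of Theorem 2.2, the rate holds exactly when $\beta^{1/2}b=O(r)$, and the argument of Section 2 proves it in every such case. That argument uses the linear ordering of the cells, and no claim is made for tables of higher dimension.
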